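# On Learning Bounded Equal Matrix Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Takada proved that the languages $\{a_1^{x_1}\cdots a_m^{x_m}\mid x\in Q\}$, where the $a_i$ are distinct letters and $Q$ is a linear set, are learnable from positive examples. We study how far this theorem extends when the letters are replaced by a fixed sequence of primitive words in which adjacent words differ. We show that (1) some finite team of learners can learn the resulting family if and only if the sequence satisfies a combinatorial condition, called *rigidity*, which is coNP-complete to decide, (2) if no two different words of the sequence are conjugate, then either one learner suffices or no finite team does, (3) for every $n\ge1$, some sequence requires exactly $n$ learners. In particular, the distinctness of the letters in Takada's theorem is necessary: inside $a^*b^*a^*$, every finite team fails.

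## 1 Introduction

This paper concerns the learning problem for *1-linear bounded equal matrix languages*, that is, languages of the form
$$\{w_1^{x_1}\cdots w_m^{x_m}\mid (x_1,\dots,x_m)\in Q\},$$
where the $w_i$ are known words and $Q$ is an unknown linear set. Takada [12] proved that they are learnable from positive examples in the *strongly bounded* case, where the $w_i$ are distinct letters. He showed that one linear set cannot be replaced by a union of two, and suggested that the methods could apply to other families of languages. We examine the other hypothesis of his theorem, strong boundedness.

This hypothesis may look like a convenience, but it cannot simply be dropped. The language $a^*b^*a^*$ is the union of the strictly increasing chain
$$\{a^ib^ja^k\mid k\le nj\},\qquad n=1,2,\dots,$$
and all these languages have linear sets of exponents. By Gold's argument [9], no learner identifies all of them. The cause is that a word may have several exponent vectors. However, the number of such vectors does not decide the matter. For both $(ab,a,b)$ and $(a,ab,bc,c)$, the maximum number is two. We shall see that the first sequence defeats every finite team of learners, while one learner suffices for the second.

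We work with sequences in a normal form, called *frames*: the words are primitive and adjacent words differ. Our results are as follows.

- The family of a frame is learnable by a finite team if and only if the frame is *rigid*. Rigidity forbids one kind of double factorization of a single word. Deciding it is coNP-complete when the alphabet is part of the input.
- If no two different words of a rigid frame are conjugate, one learner suffices. A frame of letters is therefore learnable if its letters are distinct, and otherwise it is not learnable by any finite team.
- The assumption on conjugates cannot be removed. For every $n$, there is a frame for which the least size of a successful team is exactly $n$.

Later studies of learning and teaching linear and semilinear sets [1, 8, 13] give the exponent vectors themselves to the learner. By the cross-section theorem [6], ambiguity of exponents can be removed by passing to a semilinear subset, but this does not preserve linearity. For the related simple external contextual languages, Becerra-Bonache et al. [3] obtain learnability with a bound on the number of contexts. Here, as in [12], the number of periods is unbounded. Teams were introduced by Smith [11]. Charikar, Pabbaraju and Tewari [5] characterized identification with a list of $n$ guesses for arbitrary countable families by an iterated form of Angluin's condition [2]. We use that condition for our lower bounds. It quantifies over infinitely many languages and samples, and our main task is to reduce it to a finite property of the words.

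Section 2 fixes the notation and the tools from learning theory. Section 3 introduces rigidity, and Section 4 proves the characterizations. Section 5 constructs frames which require exactly $n$ learners. Section 6 applies the lower bound to polygons. The coNP-completeness proof is in the Appendix.

## 2 Preliminaries

Let $\mathcal N$ be the set of nonnegative integers and $e_1,\dots,e_m$ the unit vectors of $\mathcal N^m$. A *monoid* is a subset of $\mathcal N^m$ which contains $0$ and is closed under addition. The monoid generated by $P$ is denoted by $\langle P\rangle$. A *linear set* with *constant* $c\in\mathcal N^m$ is a set $c+M$, where $M$ is a finitely generated monoid.

We use two classical facts. Every subset of $\mathcal N^m$ has finitely many minimal elements (Dickson's lemma). The points of $\mathcal N^m$ in a rational polyhedral cone form a finitely generated monoid (Gordan's lemma).

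A nonempty word is *primitive* if it is not a power of a shorter word. Words of the forms $uv$ and $vu$ are *conjugate*.

**Definition** A *frame* is a sequence $W=(w_1,\dots,w_m)$ of primitive words such that $w_i\ne w_{i+1}$ for all $i<m$. We put
$$\varphi(x)=w_1^{x_1}\cdots w_m^{x_m},\qquad \mathcal L(W)=\{\varphi(Q)\mid Q\subseteq\mathcal N^m\text{ is linear}\}.$$
A vector $x\in\mathcal N^m$ is called a *factorization* of the word $\varphi(x)$.

Any sequence of nonempty words becomes a frame when we take primitive roots and merge equal neighbors. This acts linearly on exponents, so every 1-linear bounded equal matrix language belongs to some $\mathcal L(W)$. Note that each word has finitely many factorizations, and that $\varphi(c)$ is the unique shortest word of $\varphi(c+M)$.

**Lemma 2.1** *An existential Presburger formula for the relation $\varphi(x)=\varphi(y)$ is computable from $W$ in polynomial time. Hence inclusion between members of $\mathcal L(W)$ is decidable.*

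*Proof.* Consider the nondeterministic automaton for $w_1^*\cdots w_m^*$ whose state records an index $i$ and a position in $w_i$. Its accepting runs on a word correspond to the factorizations of that word. Accepting runs of its product with itself therefore correspond to pairs with $\varphi(x)=\varphi(y)$, and each $x_i$ and $y_i$ is a sum of transition counts. The Parikh image of a finite automaton has an existential Presburger formula computable in polynomial time [10]. We apply this with a separate letter for each transition. Inclusion is then expressed by a Presburger sentence. □

A *positive presentation* of $L$ is an infinite sequence whose set of terms is $L$. A *learner* is an algorithm which outputs a conjecture after each term. It *identifies* $L$ on the presentation if its conjectures converge to one description of $L$. A *team* is a finite set of learners. It learns a family if, on each positive presentation of each member, at least one of its learners identifies that member.

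**Definition** $\tau(W)$ is the least size of a team which learns $\mathcal L(W)$. If there is no such team, $\tau(W)=\infty$.

Thus $\tau(W)=1$ is the usual learnability from positive examples.

A *tell-tale* of $L$ in a family is a finite set $T\subseteq L$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$. Angluin [2] proved that an indexed family of nonempty recursive languages is learnable if and only if a tell-tale of each member can be enumerated from its index. We need the following consequence.

**Lemma 2.2 (Angluin)** *If inclusion is decidable in such a family and every member has a tell-tale, then the family is learnable.*

*Proof.* Order the words by length and then lexicographically. For each member $L'\subsetneq L$, enumerate the first word of $L-L'$. No such $L'$ contains all the enumerated words. Only finitely many words are enumerated, since none comes after the last word of a tell-tale of $L$. □

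**Definition** Every member of a family has *depth at least* $1$. A member $L$ has *depth at least* $n+1$ if each finite subset of $L$ is contained in some member $L'\subsetneq L$ of depth at least $n$.

This is the obstruction used in [5]. We include a proof for teams, by the locking argument of Blum and Blum [4].

**Lemma 2.3** *If a family has a member of depth at least $n$, then every team which learns it has at least $n$ learners.*

*Proof.* We prove the following by induction on $n$. Let $L$ have depth at least $n$, and let $\sigma$ be a finite sequence of words of $L$. If a team succeeds on all presentations extending $\sigma$ of all members contained in $L$, then it has at least $n$ learners.

The case $n=1$ is clear. Let $n>1$. There are a learner in the team and an extension $\sigma'$ of $\sigma$ within $L$ such that this learner conjectures $L$ on every finite extension of $\sigma'$ within $L$. Otherwise we could force errors from the learners in turn, while inserting all words of $L$, and obtain a presentation on which each learner errs infinitely often.

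Choose $L'\subsetneq L$ of depth at least $n-1$ which contains the words of $\sigma'$. The learner just found fails on every presentation extending $\sigma'$ of a subset of $L'$. By induction, there are at least $n-1$ other learners. □

**Remark** The proof uses neither computability nor syntactic convergence. A countable family is identifiable with lists of size $n$ if and only if it is a union of $n$ identifiable families [5, Theorem 2]. So all our lower bounds on teams also hold for lists.

## 3 Combinatorial Characterization

Fix a frame $W$, and put $\ell=\max_i|w_i|$ and $K=2m\ell$.

**Definition** A *slide* is an ordered pair $(x,y)$ of distinct factorizations of the same word such that, for every $i$,
$$x_i\le y_i\quad\text{or}\quad x_i\ge K.$$
The frame is *rigid* if it has no slide.

A frame of distinct letters is rigid. If $w_i=w_j$ with $i\ne j$, then $(Ke_i,Ke_j)$ is a slide. The frame $(ab,a,b)$ has the slide $((K,0,0),(K-1,1,1))$. In $(a,ab,bc,c)$, the only distinct factorizations of one word are the pairs $(n+1,0,1,k)$ and $(n,1,0,k+1)$. Each of these has a $1$ where the other has a $0$, so this frame is rigid.

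**Theorem 3.1** *The problem of deciding whether a given frame over a given alphabet is rigid is coNP-complete.*

The proof is deferred to the Appendix.

The next two lemmas are routine consequences of the theorem of Fine and Wilf [7]: a word with periods $p$ and $q$ and length at least $p+q$ has period $\gcd(p,q)$.

Let $x$ and $y$ be factorizations of one word. The $i$-th *block* of $x$ is the interval of positions occupied by $w_i^{x_i}$. We call $(i,j)$ a *link* of $(x,y)$ if block $i$ of $x$ and block $j$ of $y$ share at least $2\ell$ positions.

**Lemma 3.2** *Let $\varphi(x)=\varphi(y)$.*

1. *If $x_i\ge K$, then there is a link $(i,j)$.*
2. *If $(i,j)$ and $(i',j')$ are links and $i<i'$, then $j\le j'$.*
3. *If $(i,j)$ is a link, then $w_i$ and $w_j$ are conjugate.*
4. *If $(i,j)$ is a link, then $\varphi(x+e_i)=\varphi(y+e_j)$, and all links of $(x,y)$ are links of this new pair.*
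5. *If $(i,i)$ is a link, then one of the $x_i$ copies of $w_i$ in block $i$ of $x$ coincides with one of the $y_i$ copies in block $i$ of $y$.*

*Proof.* Part 1 is the pigeonhole principle, and part 2 follows from the order of the blocks.

The overlap of a link has period $\gcd(|w_i|,|w_j|)$ and contains both $w_i$ and $w_j$. By primitivity, $|w_i|=|w_j|$. Since $w_j$ is a factor of a power of $w_i$, part 3 follows.

For part 4, repeat the first $|w_i|$ letters of the overlap. This increases both $x_i$ and $y_j$ by one and shortens no overlap.

For part 5, the overlap contains one of the $x_i$ copies, and a primitive word occurs in its own powers only at multiples of its length. □

**Lemma 3.3** *If $x_i\ge K$ for all $i$, then $x$ is the only factorization of $\varphi(x)$.*

*Proof.* Let $\varphi(y)=\varphi(x)$, and choose a link $(i,j(i))$ for each $i$. Suppose that $j(i)=j(i+1)=j$. Then block $j$ of $y$ contains the factor $w_iw_{i+1}$ at the boundary of the two blocks of $x$. This factor has period $|w_j|=|w_i|=|w_{i+1}|$, so $w_i=w_{i+1}$, a contradiction. Hence $j$ is strictly increasing, and $j(i)=i$ for all $i$.

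Suppose that $x\ne y$, and let $i$ be least with $x_i\ne y_i$. Comparing lengths gives $i<m$. The two $i$-th blocks start together and end at different positions $s<t$. The factor between $s$ and $t$ is a power of $w_i$. The two $(i+1)$-st blocks start at $s$ and $t$, so by Lemma 3.2(5) this factor is also a power of $w_{i+1}$. Again $w_i=w_{i+1}$, a contradiction. □

Let $\alpha(W)$ be the supremum of the numbers of factorizations of a word.

**Lemma 3.4** *If $W$ is rigid, then $\alpha(W)\le(K+1)^m$.*

*Proof.* Two distinct factorizations of a word with $\min(x_i,K)=\min(y_i,K)$ for all $i$ would form a slide. □

The following lemma is the algebraic content of rigidity: once the constant is fixed, finite generation depends only on the language.

**Lemma 3.5** *Let $W$ be rigid, and let $M,M'$ be monoids with $\varphi(c+M)=\varphi(c+M')$. If $M$ is finitely generated, then so is $M'$.*

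*Proof.* Let $p\in M$ and $x=c+Kp$. Choose $y\in c+M'$ with $\varphi(y)=\varphi(x)$. For each $i$, either $x_i\ge K$ or $x_i=c_i\le y_i$. Rigidity gives $x=y$. Thus $KM\subseteq M'$, where $KM=\{Kp\mid p\in M\}$. By symmetry, $KM'\subseteq M$.

Take a surjective homomorphism $\pi:\mathcal N^r\to M$, and put $X=\pi^{-1}(KM')$. This monoid contains $K^2e_1,\dots,K^2e_r$. It is generated by these vectors and by its minimal elements in each residue class modulo $K^2$. By Dickson's lemma, it is finitely generated. Hence so are $\pi(X)=KM'$ and its isomorphic copy $M'$. □

## 4 Learnability from Positive Examples

We begin with the lower bound. One slide produces languages of unbounded depth. The idea is to use the slide to give every word on an extreme ray of a monoid another factorization off that ray. The ray can then be cut away without losing any given finite sample, and the new monoid has an extreme ray of the same kind.

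**Theorem 4.1** *If a frame $W$ is not rigid, then $\tau(W)=\infty$.*

*Proof.* Let $(x,y)$ be a slide, let $c$ be the coordinatewise minimum of $x$ and $y$, and put $I=\{i\mid x_i>y_i\}$. Since $x\ne y$ and $|\varphi(x)|=|\varphi(y)|$, we have $I\ne\emptyset$ and $m\ge2$.

For each $i\in I$, choose a link $(i,j(i))$. The map $j$ is nondecreasing. So either it is the identity on $I$, or some element of $I$ is outside its image. Choose $h\in I$, arbitrarily in the first case and outside the image in the second. Choose $k\in\{1,m\}$ with $k\ne h$, and put
$$p=x-c+e_k,\qquad g=y-c+e_k,\qquad q=\sum_{i\in I}(x_i-c_i)e_{j(i)}+e_k.$$
Adding $e_k$ to two factorizations of one word preserves the equality of the words, because $k$ is the first or last index. Together with repeated use of Lemma 3.2(4), this gives
$$\varphi(c+np+te_k)=\varphi(c+g+(n-1)q+te_k)\qquad(n\ge1,\ t\ge0).\tag{1}$$

For $z\in\mathcal N^m$ with $z_k>0$, define the *slope* $s(z)=z_h/z_k$. The slope of a sum is an average, with positive weights, of the slopes of its summands. By the choice of $h$,
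$$s(p)>0,\qquad s(g)=s(e_k)=0,\qquad\text{and either }q=p\text{ or }s(q)=0.$$
Fix a vector $v$ with $s(v)<s(p)$ whose coordinates are all at least $K$. Let $X_0$ consist of $g$, $v$ and, if $q\ne p$, also $q$.

For rational $\theta$ with $0<\theta<s(p)$, let
$$E_\theta=\{z\in\langle p,e_k\rangle\mid z_h\le\theta z_k\}.$$
This monoid is finitely generated, by Gordan's lemma applied to the coefficients of $p$ and $e_k$. It contains $e_k$ and a vector of slope exactly $\theta$.

Call $(\theta,X)$ *admissible* if $X\supseteq X_0$ is a finite set of vectors of slope less than $\theta$. Such pairs exist. For each of them, put
$$M(\theta,X)=\langle E_\theta\cup X\rangle,\qquad L(\theta,X)=\varphi(c+M(\theta,X))\in\mathcal L(W).$$
All nonzero elements of $M(\theta,X)$ have slope at most $\theta$.

We claim that every word of $L(\theta,X)$ other than $\varphi(c)$ equals $\varphi(c+z)$ for some $z\in M(\theta,X)$ with $s(z)<\theta$. Indeed, let $z\in M(\theta,X)$ have slope $\theta$. It has no summand from $X$, so $z=np+te_k$ with $n\ge1$. The vector $(n-1)q+te_k$ belongs to $M(\theta,X)$. This is immediate if $q\ne p$. If $q=p$, the vector is $z-p$, which lies in $E_\theta$ because $s(p)>\theta$. Adding $g$ gives an element of $M(\theta,X)$ of slope less than $\theta$, and (1) proves the claim.

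Now let $T\subseteq L(\theta,X)$ be finite. For each word of $T-\{\varphi(c)\}$, add to $X$ a vector supplied by the claim, and call the resulting set $X'$. Choose a rational $\theta'<\theta$ greater than all slopes in $X'$. Then $(\theta',X')$ is admissible, and
$$T\subseteq L(\theta',X')\subseteq L(\theta,X).$$

The second inclusion is proper. Take $z\in E_\theta$ of slope $\theta$. For large $n$, the element $v+nz$ of $M(\theta,X)$ has slope greater than $\theta'$, so it is not in $M(\theta',X')$. By Lemma 3.3, the word $\varphi(c+v+nz)$ has no other factorization. Hence it is not in $L(\theta',X')$.

By induction on $n$, all the languages $L(\theta,X)$ have depth at least $n$ for every $n$. Lemma 2.3 completes the proof. □

For the upper bounds, we first show that a missing tell-tale always comes from a monoid which is not finitely generated.

**Lemma 4.2** *Let $L\in\mathcal L(W)$, and let $F\subseteq\mathcal N^m$ be finite. Suppose that for every finite $T\subseteq L$ there is a linear set $Q$ with constant in $F$ such that $T\subseteq\varphi(Q)\subsetneq L$. Then $L=\varphi(c'+M')$ for some $c'\in F$ and some monoid $M'$ which is not finitely generated.*

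*Proof.* Choose such a set $Q_n$ for the words of $L$ of length at most $n$. Passing to a subsequence, we may write $Q_n=c'+M_n$ with $c'$ fixed. By a diagonal choice of a further subsequence, each vector is either in all but finitely many $M_n$ or in only finitely many.

The vectors of the first kind form a monoid $M'$, and $\varphi(c'+M')\subseteq L$. Each word of $L$ lies in $\varphi(Q_n)$ for all large $n$. One of its finitely many factorizations therefore lies in infinitely many $Q_n$, and hence in $c'+M'$. Thus $\varphi(c'+M')=L$.

If $M'$ were finitely generated, it would be contained in some $M_n$, contrary to $\varphi(Q_n)\ne L$. □

**Theorem 4.3** *If a frame $W$ is rigid, then $\tau(W)\le\alpha(W)\le(K+1)^m$.*

*Proof.* For $1\le j\le\alpha(W)$, let $\mathcal F_j$ consist of the images of the linear sets $c+M$ in which $c$ is the $j$-th factorization of $\varphi(c)$ in lexicographic order. These are indexed families with decidable inclusion, and their union is $\mathcal L(W)$.

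Let $L=\varphi(c+M)\in\mathcal F_j$, with $c$ as above. A member of $\mathcal F_j$ which contains $\varphi(c)$ and is contained in $L$ has shortest word $\varphi(c)$. So it has a description with constant $c$. If $L$ had no tell-tale in $\mathcal F_j$, Lemma 4.2 with $F=\{c\}$ would contradict Lemma 3.5. By Lemma 2.2, one learner suffices for each $\mathcal F_j$. The last inequality is Lemma 3.4. □

**Corollary 4.4** *For a frame $W$, the family $\mathcal L(W)$ is learnable by a finite team if and only if $W$ is rigid. Deciding this property is coNP-complete.*

The learners of Theorem 4.3 differ only in how they factorize the shortest word. In the absence of conjugate words, this choice does not matter.

**Theorem 4.5** *Let $W$ be a frame in which no two different words are conjugate. Then $\tau(W)=1$ if $W$ is rigid, and $\tau(W)=\infty$ otherwise.*

*Proof.* By Theorem 4.1, we may assume that $W$ is rigid. Suppose that
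$$\varphi(c+M)=\varphi(c'+M'),$$
where $M$ is finitely generated and $M'$ is any monoid. We shall show that $M'$ is finitely generated. Lemma 4.2, with $F$ the set of factorizations of the shortest word, then gives a tell-tale for every member, and Lemma 2.2 applies.

A rigid frame has no repeated word, so every link has the form $(i,i)$. If $\varphi(x)=\varphi(y)$, fewer than $K$ positions of block $i$ of $x$ lie outside block $i$ of $y$, and conversely. Hence
$$|x_i-y_i|<K\quad\text{for all }i.\tag{2}$$

Let $S=\{i_1<\dots<i_r\}$ be the set of coordinates which are unbounded on $M$. By (2), the same coordinates are unbounded on $M'$. All other coordinates vanish on both monoids. Let $C$ be the real cone generated by $M$, which is a closed rational polyhedral cone. For $z\in M'$, (2) shows that the points $nz$ stay within a bounded distance of $C$. Dividing by $n$, we obtain $M'\subseteq C$.

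Next we align the two descriptions. Extend $\varphi$ to $\mathbb Z^m$, with values in the free group on the alphabet, and write $\mathbb Z^S$ for the integer vectors which vanish outside $S$. Choose $p^0\in M$ with $p^0_i\ge K$ for all $i\in S$. Put $x=c+p^0$, and choose $y\in c'+M'$ with $\varphi(y)=\varphi(x)$.

Each $i\in S$ gives a link $(i,i)$. Cut the word $\varphi(x)$ into $u_0u_1\cdots u_r$ at the starts of the common copies supplied by Lemma 3.2(5). For all $z\in\mathbb Z^S$,
$$\varphi(x+z)=u_0w_{i_1}^{z_{i_1}}u_1\cdots w_{i_r}^{z_{i_r}}u_r=\varphi(y+z).$$
Put $\bar c=c'+x-y$. Since $c'-y\in\mathbb Z^S$, it follows that
$$\varphi(\bar c+z)=\varphi(c'+z)\quad\text{for all }z\in M'.\tag{3}$$
The vector $\delta=c-\bar c$ belongs to $\mathbb Z^S$. Both $\varphi(c)$ and $\varphi(c')$ are the shortest word of the language, so $\varphi(\bar c)=\varphi(c)$. Hence $\sum_i\delta_i|w_i|=0$.

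Suppose that $\delta\ne0$. Then $\delta$ has a negative coordinate, so there is a largest $t\ge0$ with $p^0+t\delta\in C$. This $t$ is rational. Hence some positive multiple $p$ of $p^0+t\delta$ belongs to $M$. Note that $p_i>0$ whenever $\delta_i>0$.

For each $n$, choose $z^{(n)}\in\bar c+M'$ with $\varphi(z^{(n)})=\varphi(c+np)$. By (2) and (3), the vectors $z^{(n)}-np$ are bounded. Therefore, for large $n$:

- if $p_i>0$, then $z^{(n)}_i\ge0$ and $(c+np)_i\ge K$;
- if $p_i=0$, then $\delta_i\le0$, and so $z^{(n)}_i\ge\bar c_i\ge c_i=(c+np)_i$.

Thus $z^{(n)}\in\mathcal N^m$, and rigidity forces $z^{(n)}=c+np$. But then $np+\delta\in M'\subseteq C$, contrary to the maximality of $t$.

So $\bar c=c$. By (3) and Lemma 3.5, $M'$ is finitely generated. □

**Corollary 4.6** *Let $W$ be a frame of letters. If the letters are distinct, then $\mathcal L(W)$ is learnable from positive examples. Otherwise no finite team learns it.*

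The first half is the positive result of [12]. The second half shows that, among frames of letters, it is best possible.

## 5 Frames Requiring Exactly $n$ Learners

We now show that all values between the two alternatives of Theorem 4.5 occur when conjugate words are allowed. We first describe a way to build frames from graphs.

Consider a directed graph with states $1,\dots,N-1$ whose edges are labeled by words. Assume that each label contains some letter exactly once. Take new letters $r_1,\dots,r_N$, and put $R=r_1\cdots r_N$. For states $p,q$ and a nonempty word $\beta_1\cdots\beta_t$ with letters $\beta_i$, define
$$[p,\beta_1\cdots\beta_t,q]=r_{p+1}\cdots r_N\,\beta_1R\beta_2R\cdots R\beta_t\,r_1\cdots r_q.$$
Encode an edge from $p$ to $q$ with label $u$ as $[p,u,q]$. This word is primitive, since some letter occurs in it exactly once. So a list of distinct edges gives a frame.

A vector $x$ describes the sequence of edges in which the $i$-th edge of the list is repeated $x_i$ times, in the order of the list. Cut this sequence wherever an edge does not start at the end of the preceding edge. We call the pieces the *paths of $x$*.

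**Lemma 5.1** *$\varphi(x)=\varphi(y)$ if and only if $x$ and $y$ have the same number of paths and corresponding paths have the same start, label and end.*

*Proof.* We have $[p,u,q][q,u',q']=[p,uu',q']$, and the word $[p,u,q]$ determines $p$, $u$ and $q$. The cuts occur exactly in the middle of the factors $r_ir_j$ with $j\ne i+1$, so they are determined by the word. □

The construction is based on the words
$$\chi(u,s,t,v)=a^u(ab)^s(ba)^tb^v\qquad(u,s,t,v\in\mathcal N).$$
For $k\ge1$, define
$$A=\{\chi(u,s,t,v)\mid u,t,v\ge1,\ s\ne1\},$$
$$B_k=\{\chi(u,s,t,v)\mid s\ge2,\ t\le ku,\ t\le kv\}.$$
Both sets of exponents are linear. The first is $(1,0,1,1)+\langle e_1,2e_2,3e_2,e_3,e_4\rangle$. The second has constant $(0,2,0,0)$ and is linear by Gordan's lemma.

**Lemma 5.2** *The map $\chi$ is injective on $\{s\ge1\}$ and on $\{t\ge1\}$. Moreover, $B_1\subseteq B_2\subseteq\cdots$ are proper subsets of $A$ whose union is $A$.*

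*Proof.* If $s\ge1$, the word begins with exactly $u+1$ letters $a$. After $a^u$ is removed, $(ab)^s$ is the longest prefix which is a power of $ab$. The rest determines $t$ and $v$.

If $t\ge1$, the word ends with exactly $v$ letters $b$. After they are removed, $(ba)^t$ is the longest suffix which is a power of $ba$. The rest determines $u$ and $s$.

The exponents with $t\ge1$ allowed in some $B_k$ are exactly the exponents with $s\ge2$ allowed in $A$. The remaining exponents on the two sides correspond by the identity
$$\chi(u,s,0,v)=\chi(u+1,0,s-1,v+1)\qquad(s\ge2).$$
So the union is $A$. Finally, $\chi(1,2,k+1,1)\in A-B_k$ by injectivity on $\{s\ge1\}$. □

**Theorem 5.3** *For every $n\ge1$, there is a frame $W$ with $\tau(W)=\alpha(W)=n$.*

*Proof.* For $n=1$, take a single letter. Let $n\ge2$. We use the letters $\#$ and $a_i,b_i$ for $1\le i<n$. The states are $\mathit{in}$, $\mathit{out}$, and $(j,i)$ for $1\le j\le n$ and $0\le i<n$. *Track $j$* is the following list of edges.

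1. An edge labeled $\#$ from $\mathit{in}$ to $(j,0)$.
2. For $i=1,\dots,n-1$ in turn:
   - loops labeled $a_i$ and $a_ib_i$ at $(j,i-1)$, in this order;
   - an edge from $(j,i-1)$ to $(j,i)$, labeled $a_ib_i$ if $i<j$ and $b_ia_i$ if $i\ge j$;
   - loops labeled $b_ia_i$ and $b_i$ at $(j,i)$, in this order.
3. An edge labeled $\#$ from $(j,n-1)$ to $\mathit{out}$.

The frame $W$ lists the first edges of all tracks, then the second edges of all tracks, and so on.

We first prove the upper bound. Each path of a factorization lies in one track. Given the track, the path is determined by its start, label and end. Indeed, the endpoints determine its edges other than loops. They also determine which of the expressions
$$a_i^*(a_ib_i)^*,\qquad (b_ia_i)^*b_i^*,\qquad a_i^*(a_ib_i)^*\mu(b_ia_i)^*b_i^*,$$
if any, produces the letters $a_i,b_i$ of the label. Here $\mu$ is $a_ib_i$ or $b_ia_i$, according to the track. The first two expressions are clearly unambiguous, and the third is unambiguous by Lemma 5.2.

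The endpoints also determine the track, unless the path runs from $\mathit{in}$ to $\mathit{out}$. By the order of the list, such a path can be preceded only by first edges of tracks and followed only by last edges. In particular, a factorization has at most one such path. Lemma 5.1 now gives $\alpha(W)\le n$.

Two distinct factorizations $x,y$ of a word must use different tracks for this path. If $x$ uses track $j$, then the edge from $(j,0)$ to $(j,1)$ occurs exactly once in $x$ and does not occur in $y$. Since $K>1$, the pair $(x,y)$ is not a slide. So $W$ is rigid, and Theorem 4.3 gives $\tau(W)\le\alpha(W)\le n$.

For the lower bound, write $A^{(i)}$ and $B_k^{(i)}$ for the copies of $A$ and $B_k$ over $a_i,b_i$. For $1\le j\le n$, a language of *type $j$* is a language
$$\bigl\{[\mathit{in},\#z\#,\mathit{out}]\ \bigm|\ z\in B^{(1)}_{k_1}\cdots B^{(j-1)}_{k_{j-1}}A^{(j)}\cdots A^{(n-1)}\bigr\}.$$
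It belongs to $\mathcal L(W)$ by means of track $j$. Indeed, the compulsory $a_ib_i$ is available in $B_k^{(i)}$ because $s\ge2$, the compulsory $b_ia_i$ is available in $A^{(i)}$ because $t\ge1$, and a product of linear sets is linear.

By Lemma 5.2, a language of type $j<n$ is the union of an increasing chain of proper subsets of type $j+1$. So the language of type $1$ has depth at least $n$, and Lemma 2.3 gives $\tau(W)\ge n$. □

Thus the bound $\tau(W)\le\alpha(W)$ of Theorem 4.3 is attained for every value of $\alpha(W)$.

## 6 An Application to Polygons

In [12], a polygon is described by the string of unit moves along its boundary, and a linear set of side lengths is regarded as a single concept. The results there suggest that single concepts are learnable and that the difficulty lies in mixing them. By Corollary 4.6, single concepts are indeed learnable when each direction is used in one block, as for rectangles. One optional concave corner changes the answer.

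Let $\mathsf r,\mathsf u,\mathsf l,\mathsf d$ be the unit moves right, up, left and down, and put
$$P(i,j,k)=\mathsf r^{\,j+1}\,\mathsf u^{\,i+1}\,\mathsf l^{\,j}\,\mathsf u^{\,k}\,\mathsf l\,\mathsf d^{\,i+k+1}.$$
This string traces an L-shaped polygon if $j,k\ge1$, and a rectangle otherwise.

**Corollary 6.1** *No finite team learns the family $\{P(Q)\mid Q\subseteq\mathcal N^3\text{ is linear}\}$ from positive examples.*

*Proof.* The string $P(i,j,k)$ determines $j$. If $j\ge1$, it determines $i$ and $k$. If $j=0$, it determines, and depends only on, $i+k$. So $a^ib^ja^k\mapsto P(i,j,k)$ is well defined and injective, and it carries $\mathcal L((a,b,a))$ onto this family. Depth is preserved, so the proof of Theorem 4.1 applies. □

## 7 Concluding Remarks

Rigidity marks exactly the frames to which Takada's theorem extends when a finite team is allowed. For frames without two different conjugate words, it also marks exactly those to which the theorem extends with one learner.

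Two questions remain open. For rigid frames with conjugate words, $\tau(W)$ can be any positive integer, and we do not know whether it is computable from $W$. Also, our learners work by enumeration, and we have proved no polynomial bound on their running time or on the size of the tell-tales.

## References

[1] N. Abe. Characterizing PAC-learnability of semilinear sets. *Information and Computation*, 116:81–102, 1995.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[3] L. Becerra-Bonache, J. Case, S. Jain, and F. Stephan. Iterative learning of simple external contextual languages. In *Algorithmic Learning Theory*, 2008.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

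[6] S. Eilenberg. *Automata, Languages, and Machines*, volume A. Academic Press, 1974.

[7] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

[8] Z. Gao, H. U. Simon, and S. Zilles. On the teaching complexity of linear sets. In *Algorithmic Learning Theory*, 2015.

[9] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[10] H. Seidl, T. Schwentick, A. Muscholl, and P. Habermehl. Counting in trees for free. In *Automata, Languages and Programming*, 2004.

[11] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.

[12] Y. Takada. On learning equal matrix languages. Technical Report TR-452, ICOT, 1989.

[13] Y. Takada. Learning semilinear sets from examples and via queries. *Theoretical Computer Science*, 104:207–233, 1992.

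## Appendix: Proof of Theorem 3.1

By Lemma 2.1, the existence of a slide is expressed by an existential Presburger sentence of polynomial size. Truth of such sentences is in NP, so rigidity is in coNP.

For hardness, take a formula in conjunctive normal form with $n\ge1$ variables and $t\ge1$ clauses. We use the encoding of Section 5 to construct a frame which has a slide if and only if the formula is satisfiable.

The labels are words over $b,d,f,a_1,\dots,a_t$. For $J\subseteq\{1,\dots,t\}$, put
$$\rho(J)=b\,a_1^{\epsilon_1}d\cdots a_t^{\epsilon_t}d\,f,$$
where $\epsilon_j=1$ if $j\in J$ and $\epsilon_j=0$ otherwise.

The graph has states $v_0,\dots,v_n$. There is an *initial loop* at $v_0$ labeled $\rho(\{1,\dots,t\})$, and a *final loop* at $v_n$ labeled $\rho(\emptyset)$. For each of the two literals $\xi$ of variable $i$, there is a *branch* with new states $(\xi,0),\dots,(\xi,t)$ and the following edges:

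- an edge labeled $b$ from $v_{i-1}$ to $(\xi,0)$;
- for each $1\le j\le t$, an edge labeled $d$ from $(\xi,j-1)$ to $(\xi,j)$;
- for each clause $j$ which contains $\xi$, a loop labeled $a_j$ at $(\xi,j-1)$;
- for each clause $j$ which does not contain $\xi$, an edge labeled $a_jd$ from $(\xi,j-1)$ to $(\xi,j)$;
- an edge labeled $f$ from $(\xi,t)$ to $v_i$.

Each branch can read every word $\rho(J)$. Each edge other than a loop increases the distance from $v_0$ by one. List the edges by the distance of their start from $v_0$, putting loops first at each distance. Every path of the graph then respects the order of the list. The resulting frame is computable in polynomial time.

Suppose that the literals $\xi_1,\dots,\xi_n$ form a satisfying assignment. Let $J_i$ be the set of clauses containing none of $\xi_1,\dots,\xi_i$, so that $J_0=\{1,\dots,t\}$ and $J_n=\emptyset$. Define two vectors, each with a single path:

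- $x$ takes the initial loop $K$ times and reads $\rho(J_i)$ on the branch of $\xi_i$;
- $y$ takes the initial loop $K-1$ times, reads $\rho(J_{i-1})$ on the branch of $\xi_i$, and takes the final loop once.

Both paths run from $v_0$ to $v_n$ and have label $\rho(J_0)^K\rho(J_1)\cdots\rho(J_n)$. Every clause in $J_{i-1}-J_i$ contains $\xi_i$, so on each branch $y$ differs from $x$ only by additional loops. Thus $x$ exceeds $y$ only at the initial loop, where its value is $K$. Hence $(x,y)$ is a slide.

Conversely, let $(x,y)$ be a slide. By Lemma 5.1, there are distinct corresponding paths $\pi$ of $x$ and $\pi'$ of $y$ with the same start, label and end.

Suppose that $\pi$ passes from $v_{i-1}$ to $v_i$. Then so does $\pi'$. Consider an edge of $\pi$ labeled $d$ or $a_jd$ between these states. By the order of the list, all its occurrences in $x$ lie between the $b$-edge and the $f$-edge which $\pi$ takes for this variable. So it occurs exactly once in $x$. By the definition of a slide it occurs in $y$, and by the same order argument it lies on $\pi'$. Hence, apart from loops, $\pi$ and $\pi'$ use the same edges between $v_{i-1}$ and $v_i$. A branch which is traversed only in part is determined by an endpoint. So the two paths follow the same branches throughout.

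Once the branches are fixed and the initial loops are removed, a path is determined by its start and label, since the edges available at each state begin with different letters. As $\pi\ne\pi'$, they must take the initial loop different numbers of times. They take equally many edges labeled $b$, so counting the letter $b$ shows that they also take the final loop different numbers of times.

Consequently both paths run from $v_0$ to $v_n$, use the same edges apart from loops, and select one literal of each variable. For each $j$, the initial loops contribute different numbers of letters $a_j$ to their common label. The difference must be made up by a loop labeled $a_j$ on a selected branch. So every clause contains a selected literal, and the formula is satisfiable. □
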